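# Choosing Banks winners from a majority relation needs symmetric circuits of quasi-polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou's DSR-scoring method is a neutral, polynomial-time social welfare function whose winners in a tournament are uncovered. We ask whether a method of this kind can choose from the smaller Banks set. One Banks winner is easily found once an order of the alternatives is fixed, so the difficulty lies in treating the alternatives alike. We answer the question for symmetric threshold circuits, a model in which the DSR-scoring method, the Copeland method, the uncovered set and the bipartisan set all have polynomial size.

For majority relations on $m$ alternatives, with ties allowed and the Banks set defined by strict chains, the smallest symmetric circuit that always returns a nonempty set of Banks winners has size $m^{\Theta(\log m)}$. For tournaments its size is at least $m^{\Omega(\log m/(\log\log m)^2)}$. These bounds need no complexity assumption. In each case there is a single instance on which every smaller circuit returns almost only alternatives outside the Banks set.

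The lower bounds extend to circuits that read the whole profile and are also symmetric in the voters, provided that there are at least $m(m-1)$ voters and ballots may contain indifferences. The upper bound is attained by a social welfare function that keeps Hou's Condorcet, Pareto, stability and symmetry properties. Whether an unrestricted polynomial-time algorithm can make a neutral choice from the Banks set remains open.

*Keywords*: Social welfare function, Banks set, neutrality, tournament, symmetric circuit

## 1 Introduction

Since no social welfare function (SWF) meets all of Arrow's conditions, voting rules are compared by the properties they keep and by the cost of computing them. For rules based on pairwise majorities, one standard test is to locate the winners among the nested tournament solutions

$$\text{Banks set}\ \subseteq\ \text{uncovered set}\ \subseteq\ \text{top cycle}.$$

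Hou (2024) designed the dominating-set-relaxed (DSR) scoring method. It is anonymous, neutral, strongly Paretian and strongly Gehrlein-stable, and its winners in a tournament are uncovered. He presents its cubic running time as an advantage over several intractable rules, among them the Banks rule. This paper asks whether the two can be combined: can a method of the same computational kind always choose *inside* the Banks set?

The Banks set consists of the possible outcomes of sophisticated voting under the amendment procedure (Banks, 1985). Deciding whether a given alternative belongs to it is NP-complete (Woeginger, 2003). This does not answer the question, because a rule need only return *some* Banks winners, and a greedy procedure finds one quickly (Hudry, 2004). That procedure scans the alternatives in an arbitrary order, so it is not neutral.

The negative results we know of concern one rule at a time. For example, the Banks set can be disjoint from the Copeland set (Moulin, 1986) and from the bipartisan set (Brandt and Grundbacher, 2023).

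We treat a whole class of methods at once. A **symmetric circuit** is a computation, built from logical operations and counting, whose structure is unchanged when the alternatives are renamed (Anderson and Dawar, 2017). Such circuits can add up scores, iterate and solve linear programs at polynomial cost. We prove the following for $m$ alternatives.

- When majority ties are allowed and Banks chains are strict, choosing a nonempty set of Banks winners takes symmetric circuits of size $m^{\Theta(\log m)}$.
- On tournaments it still takes size $m^{\Omega(\log m/(\log\log m)^2)}$.
- Access to the ballots does not remove these bounds, if the circuit is also symmetric in the voters and there are at least $m(m-1)$ voters with weak orders. Ballots with three indifference classes suffice.
- An SWF with Hou's axiomatic properties chooses Banks winners within size $m^{O(\log m)}$, for polynomially many voters.

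More specifically, we construct a relation in which *every* Banks winner is indistinguishable from many alternatives outside the Banks set. The relation hides the right-hand side of a system of linear equations, which cannot be detected by inspecting a few alternatives at a time. Yet any chain that certifies a Banks winner must pass through all the equations, and its top records information about the right-hand side. Arranging this without ties is the main work.

Section 2 fixes notation. Section 3 introduces indistinguishable alternatives and the equations. Section 4 gives the two constructions. Section 5 derives the size bounds, Section 6 compares them with existing methods, and Section 7 concludes.

## 2 Notation and preliminary

We use the following *notation*. Logarithms have base 2.

- $X$ is a set of $m$ **alternatives**. A **relation** $R$ on $X$ specifies, for distinct $x,y$, exactly one of $x\succ y$ ($x$ beats $y$), $y\succ x$ and $x\sim y$ (a tie). A **tournament** is a relation without ties.
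- A **profile** assigns a weak order on $X$ to each of $n\ge2$ voters. In its **majority relation** $M$, $x$ beats $y$ if more voters strictly prefer $x$ to $y$ than $y$ to $x$.
- An **SWF** maps profiles to weak orders. Its **winners** form the top class. A **social choice correspondence (SCC)** returns only a nonempty set of winners.
- An SWF is **strongly Paretian** if it ranks $x$ above $y$ whenever all voters weakly prefer $x$ to $y$ and some voter does so strictly.
- A nonempty set $A$ is **dominating** if each member beats each non-member in $M$. An SWF is **strongly Gehrlein-stable** if it ranks every dominating set above its complement.
- A **chain** is a nonempty set linearly ordered by $\succ$. Its **top** is the member that beats all the others. A chain is **unbeaten** if no alternative beats all its members.
- The **Banks set** $BA(R)$ is the set of tops of unbeaten chains.

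An inclusion-maximal chain is unbeaten, and enlarging an unbeaten chain does not change its top. Hence $BA(R)$ is also the set of tops of inclusion-maximal chains. For tournaments this is Banks's definition. With ties it is the version of Brandt et al. (2009); other versions appear in Banks and Bordes (1988).

The following *preliminaries* describe the model of computation.

- A **circuit** on $X$ is an acyclic network with an input gate $[x\succ y]$ for each ordered pair of distinct alternatives. The other gates are negations and threshold gates. A threshold gate is true if at least a specified number of its incoming wires are true, so AND, OR and constants are special cases. Parallel wires are allowed. The **size** is the number of gates.
- Each $x$ has an output gate $o_x$. On input $R$, the circuit **returns** the set of those $x$ for which $o_x$ is true.
- The circuit is **symmetric** if every permutation $\pi$ of $X$ extends to an automorphism sending $[x\succ y]$ to $[\pi x\succ\pi y]$ and $o_x$ to $o_{\pi x}$.
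- A **symmetric profile circuit** has instead an input $[x\succ_v y]$ for each voter $v$ and each pair. Every permutation of the voters, and every permutation of the alternatives, must extend to an automorphism in the corresponding way.

We need one result from group theory.

**Fact 1** (Dixon and Mortimer, 1996, Theorem 5.2B) Let $m>8$ and $1\le r\le m/4$. If a subgroup of the symmetric group on $X$ has index less than $\binom mr$, then there is $S\subseteq X$ with $|S|<r$ such that the subgroup contains every even permutation fixing $S$ pointwise.

## 3 Indistinguishable alternatives

### 3.1 Motivation and a definition

A neutral rule must treat $x$ and $y$ alike when an automorphism sends $x$ to $y$. A small symmetric circuit must do so under a weaker condition, in which only a few alternatives are matched at a time.

**Definition 1** A **partial isomorphism** of $R$ is an injective map $f:D\to X$, where $D\subseteq X$, that preserves wins and ties. A **$k$-system** is a nonempty family $\mathcal I$ of partial isomorphisms with domains of size at most $k$, such that

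1. every restriction of a member of $\mathcal I$ belongs to $\mathcal I$;
2. if $f\in\mathcal I$ has domain $D$ and $|D|<k$, then $f$ extends to a permutation $\pi$ of $X$ with $\pi|_{D\cup\{x\}}\in\mathcal I$ for every $x\in X$.

We write $x\equiv_k y$ if some $k$-system contains the map $x\mapsto y$. A set $W\subseteq X$ is **$k$-closed** if $x\in W$ and $x\equiv_k y$ imply $y\in W$.

A $k$-system is a winning strategy in the bijective pebble game of Hella (1996). Note that a $k$-closed set is $k'$-closed for every $k'\ge k$.

**Example 1** Suppose that $x\equiv_2y$. Condition 2 gives a permutation that maps the alternatives beaten by $x$ onto those beaten by $y$, and likewise for ties. Hence $x$ and $y$ have equal Copeland scores, and the Copeland set is 2-closed.

### 3.2 A system of equations

Hiding information in linear equations goes back to Cai et al. (1992). We use expanding systems, as do Atserias and Dawar (2019). The two lemmas below are standard, and the second is a closure argument in the style of Alekhnovich and Razborov (2001).

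Fix $k\ge1$ and put $L=48\cdot10^6k$. Let $E=\{1,\dots,L\}$ be the set of **equations**. Equation $e$ will involve a set $V(e)$ of variables, and $V(J)$ denotes $\bigcup_{e\in J}V(e)$. A variable is **private in $J$** if it occurs in exactly one equation of $J$.

**Lemma 1** There is a set $V$ of $L/6$ variables, with subsets $V(e)$ for $e\in E$, such that

1. each equation has 8 variables, and each variable occurs in 48 equations;
2. every $J\subseteq E$ with $|J|\le4k$ has at least $4|J|$ private variables.

**Proof** Take eight independent, uniformly random partitions of $E$ into groups of 48. Each group is a variable, occurring in the equations it contains. This gives (1).

Fix $J$ with $1\le s=|J|\le4k$, so that $s\le L/10^7$. In each partition, expose the groups of the members of $J$ one at a time. Given the past, an exposure meets an already exposed group with probability at most $47s/(L-s)\le50s/L$.

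If $|V(J)|<6s$, more than $2s$ of the $8s$ exposures do so. The probability that this happens for some $J$ of size $s$ is at most

$$\binom Ls\,2^{8s}\Big(\frac{50s}L\Big)^{2s}\le\Big(\frac{2\cdot10^6s}{L}\Big)^s\le5^{-s}.$$

These bounds sum to less than 1. So for some choice of partitions, $|V(J)|\ge6|J|$ whenever $|J|\le4k$. Each non-private variable of $V(J)$ uses at least two of the $8|J|$ incidences. Hence at least $2|V(J)|-8|J|\ge4|J|$ variables are private. Q.E.D.

Fix such a system, and let $G=\mathbb Z_p$ with $p\ge3$ odd. Given $\delta\in G^E$, we say that $\sigma\in G^V$ **solves** $J$ if

$$\sum_{v\in V(e)}\sigma(v)=\delta_e\qquad\text{for all }e\in J.$$

**Lemma 2** Each $P\subseteq E$ with $|P|\le k$ has a superset $\overline P\subseteq E$ such that the following hold whenever $P\subseteq Q$ and $|Q|\le k$.

1. $\overline P\subseteq\overline Q$.
2. For every $\delta$, if $\sigma$ solves $\overline P$, then some $\sigma'$ solves $\overline Q$ and agrees with $\sigma$ on $V(P)$.

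**Proof** Call $J$ *attached to $P$* if $|J|\le4k$ and all its private variables lie in $V(P)$. By Lemma 1, such a set satisfies $4|J|\le8k$, so $|J|\le2k$.

The union of two attached sets therefore has size at most $4k$. A variable private in the union is private in one of the two sets, so the union is attached. Let $\overline P$ be the largest set attached to $P$. It contains $P$, and it is attached to $Q$. This proves (1).

For (2), we show by induction on $|J|$ that every $J\supseteq\overline P$ with $|J|\le4k$ has a solution agreeing with $\sigma$ on $V(P)$. This is given for $J=\overline P$.

A larger $J$ is not attached to $P$, so it has a private variable $v\notin V(P)$. Let $e$ be the equation of $J$ containing $v$. Then $e\notin\overline P$, since otherwise $v$ would be private in $\overline P$. Solve $J\setminus\{e\}$ by induction, and then change the value of $v$ to satisfy $e$. Q.E.D.

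### 3.3 Revealing schemes

**Definition 2** A **scheme** has a finite set $\Theta$ of **types**, and each type $\theta$ is assigned an equation $e(\theta)$. For every $q\in G^E$ the scheme gives a relation $R_q$ on

$$X_q=\Big\{(\theta,\alpha):\ \theta\in\Theta,\ \alpha\in G^{V(e(\theta))},\ \sum_{v}\alpha(v)=q_{e(\theta)}\Big\}.$$

The outcome between $(\theta,\alpha)$ and $(\theta',\alpha')$ must be given by one function, the same for all $q$, of the two types and the differences $\alpha(v)-\alpha'(v)$ on their common variables.

The scheme is **revealing** if, for each type $\theta$, there are at most $p^{3L/4}$ vectors $q$ for which $BA(R_q)$ contains an alternative of type $\theta$.

**Proposition 1** Given a revealing scheme and any $m\ge p^{L+7}|\Theta|$, there is a relation $R$ on $m$ alternatives such that

$$|W\cap BA(R)|\le2^{-k}|W|\qquad\text{for every $k$-closed set }W.\tag{1}$$

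If every $R_q$ is a tournament, so is $R$.

**Proof** *Step 1: the relation.* Since $p$ is odd, $G^E$ carries a translation-invariant tournament: choose one direction for each pair $\{d,-d\}$ with $d\ne0$. Take the disjoint union of all the $R_q$, and let all of $X_q$ beat all of $X_{q'}$ when $q$ beats $q'$. We write the resulting $p^{L+7}|\Theta|$ alternatives as $(q,\theta,\alpha)$. To reach $m$, add linearly ordered *dummies* that lose to all these alternatives.

No dummy is a Banks winner. Suppose that $z\in X_q$ is the top of an unbeaten chain $Y$. Every member of $X_q$ beats all of $Y\setminus X_q$, because $z$ does. So $Y\cap X_q$ is unbeaten in $R_q$, and

$$BA(R)\subseteq\bigcup_qBA(R_q).\tag{2}$$

*Step 2: a $k$-system for each $\delta\in G^E$.* For $D\subseteq X$ with $|D|\le k$, let $P(D)$ be the set of equations of its non-dummy members. For every $\sigma$ that solves $\overline{P(D)}$ with right-hand side $\delta$, put into $\mathcal I_\delta$ the map on $D$ that fixes dummies and sends

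$$(q,\theta,\alpha)\longmapsto\big(q+\delta,\ \theta,\ \alpha+\sigma|_{V(e(\theta))}\big).\tag{3}$$

The image is an alternative because $\sigma$ solves $e(\theta)$. The map is injective and preserves types and all relevant differences, so it is a partial isomorphism. By Lemma 2(1), the family is closed under restriction.

Now let $|D|<k$, and let $f\in\mathcal I_\delta$ be given on $D$ by $\sigma$. For each equation $e$, Lemma 2(2) gives $\sigma_e$ that solves $\overline{P(D)\cup\{e\}}$ and agrees with $\sigma$ on $V(P(D))$. Let $\pi$ fix the dummies and act by (3), with $\sigma_e$ in place of $\sigma$, on the alternatives whose equation is $e$.

This $\pi$ is a permutation extending $f$. Its restriction to $D\cup\{x\}$ is given by $\sigma_e$ if $x$ has equation $e$, and by $\sigma$ if $x$ is a dummy. Thus $\mathcal I_\delta$ is a $k$-system.

*Step 3: counting.* Taking $D=\emptyset$ gives a permutation $\pi$ with $x\equiv_k\pi x$ for all $x$. It preserves types and maps $X_q$ onto $X_{q+\delta}$. A $k$-closed set $W$ satisfies $\pi W\subseteq W$, and hence $\pi W=W$.

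Since $\delta$ is arbitrary, the number $w_\theta$ of members of $W\cap X_q$ of type $\theta$ does not depend on $q$. Therefore $|W|\ge p^L\sum_\theta w_\theta$. By (2) and the revealing property, $|W\cap BA(R)|\le p^{3L/4}\sum_\theta w_\theta$. Finally, $p^{-L/4}\le2^{-k}$. Q.E.D.

## 4 Linking the equations with Banks winners

We now construct two revealing schemes. Subscripts indicate the components of an alternative, as in $e_x$ and $\alpha_x$.

### 4.1 A scheme with ties

**Proposition 2** For $p=3$ there is a revealing scheme with $2^{O(k)}$ types.

**Proof** Let $H$ be a tournament on $8^L$ vertices in which every set of at most $L$ vertices is beaten by a common vertex (Erdős, 1963). A random tournament has this property with positive probability, because $8^{L^2}(1-2^{-L})^{8^L-L}<1$.

A type is a triple $(e,h,U)$. Here $e\in E$, $h$ is a vertex of $H$, and $U$ is a table with an entry $U(e',v)\in G$ for every $e'\in E$ and $v\in V(e')$. There are $L\,8^L3^{8L}=2^{O(k)}$ types.

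For an alternative $x$, put $\beta_x(v)=\alpha_x(v)-U_x(e_x,v)$ for $v\in V(e_x)$. Let $x$ beat $y$ exactly when

- $e_x\ne e_y$, and $h_x$ beats $h_y$ in $H$;
- $U_x(e_y,\cdot)=U_y(e_y,\cdot)$;
- $\beta_x$ and $\beta_y$ agree on their common variables.

If neither beats the other, they tie. The first condition ensures asymmetry. The third depends only on types and differences, so this is a scheme.

Let $Y$ be a chain in $R_q$. Its members have distinct equations, and the functions $\beta_y$ for $y\in Y$ have a common extension $\beta\in G^V$.

Suppose that $Y$ misses an equation $e$. Choose $h$ beating every $h_y$, and any $\alpha\in G^{V(e)}$ with sum $q_e$. Choose $U$ with $U(e,v)=\alpha(v)-\beta(v)$, and with $U(e_y,\cdot)=U_y(e_y,\cdot)$ for all $y\in Y$. The resulting alternative beats all of $Y$.

An unbeaten chain therefore contains every equation. If $z$ is its top, the second condition gives

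$$q_e=\sum_{v\in V(e)}\big(\beta(v)+U_z(e,v)\big)\qquad\text{for all }e\in E.$$

Thus $q$ is determined by the type of $z$ together with $\beta$. There are only $p^{L/6}$ choices of $\beta$. Q.E.D.

### 4.2 A scheme without ties

Ties did two jobs in Proposition 2. They kept a chain from using an equation twice, and they ensured that $x$ beats $y$ only if $x$ records information about $y$.

In a tournament every pair is a chain, so both devices fail. We replace the first by keeping chains short. We replace the second by a cyclic default order, which a chain must sometimes override.

#### 4.2.1 Tournaments with short chains

Put $h(t)=2\log t+1$. Part 1 of the next lemma is due to Erdős and Moser (1964).

**Lemma 3**

1. Every set of $t\ge1$ elements carries a tournament whose chains have size at most $h(t)$.
2. Every abelian group of odd order $t$ carries a translation-invariant tournament whose chains have size at most $2(h(t)+1)^3$.

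**Proof** Let $j=\lfloor2\log t\rfloor+2$, so that $t^j2^{-j(j-1)/2}<1$. In a random tournament, a given sequence of $j$ distinct elements is a chain in that order with probability $2^{-j(j-1)/2}$. The union bound proves (1).

For (2), choose the direction of each pair $\{d,-d\}$ independently at random. The same union bound gives a tournament with no chain of $j$ elements whose $j(j-1)$ differences are distinct.

Any set of more than $2j^3$ elements contains $j$ elements with distinct differences. Indeed, choose them greedily. A new element $z$ need only avoid $z=a+b-c$ and $2z=a+b$ for previously chosen $a,b,c$. Since the order is odd, this excludes fewer than $2j^3$ values. Q.E.D.

#### 4.2.2 The construction

**Constants.** Let $\ell=O(\log^3p)$ be the bound of Lemma 3(2) for $G^7$. Put $d=8\cdot48\cdot7\,\ell$, and let $\mathcal D$ be the family of subsets of $G$ with at most $d$ elements. Put

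$$\ell'=\ell\,h(|\mathcal D|),\qquad u=d\,\ell'.$$

Then $u=O(\log^{10}p)$. We may therefore fix an odd constant $p$, independent of $k$, with

$$3\,(336u)^8\le p^{1/4}.\tag{4}$$

Finally, put $K=L^3$ and $s=\ell'h(K)=O(\log L)$.

**Blocks.** A block is a pair $(i,e)\in\mathbb Z_7\times E$. Block $(i,e)$ is **senior** to $(i',e')$, and the latter is **junior** to it, if

$$i-i'\in\{1,2,4\},\qquad\text{or}\qquad i=i'\text{ and }e<e'.$$

Of any two distinct blocks, exactly one is senior to the other.

**Types.** A type consists of

- a block $b=(i,e)$, whose second component is the equation of the type;
- a **difference set** $D\in\mathcal D$;
- a **name** $a\in\{1,\dots,K\}$;
- a **table**, which gives for each block $b'$ a set $A(b')$ of at most $s$ names and a set $B(b')\subseteq G$ of size at most $u$.

There are $2^{O(L\log^2L)}$ tables, and hence $2^{O(L\log^2L)}$ types.

**Comparisons inside a block.** Fix tournaments as in Lemma 3(1) on $\mathcal D$, on the names and on the tables. The zero-sum vectors in $G^{V(e)}$ form a group isomorphic to $G^7$. Give it a tournament as in Lemma 3(2), and let $\alpha$ beat $\alpha'$ if $\alpha-\alpha'$ beats $0$.

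Two alternatives in the same block are compared by the first component in which they differ, in the order

$$\alpha,\quad D,\quad a,\quad\text{table}.$$

**Comparisons between blocks.** Suppose that $b_x$ is junior to $b_y$. Then $x$ beats $y$ if all three of the following conditions hold, and otherwise $y$ beats $x$.

- **(C1)** $a_y\in A_x(b_y)$.
- **(C2)** $D_y\subseteq B_x(b_y)$.
- **(C3)** $\alpha_y(v)-\alpha_x(v)\in D_x$ for every common variable $v$.

All comparisons depend only on types and differences. So this is a scheme, and every $R_q$ is a tournament.

#### 4.2.3 Unbeaten chains

Brandt et al. (2013) constructed a tournament with two parts in which every chain of either part is beaten from the other. The next lemma is a version with many parts. The idea of combining short chains with alternatives that list their contents is taken from that work.

**Lemma 4** If $k$ is large enough, then for every $q$, every unbeaten chain in $R_q$ meets every block.

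**Proof** Let $Y$ be a chain, and consider its members in one block. Their distinct first components form a chain. Once the first few components are fixed, the distinct values of the next component also form a chain. Within one block, $Y$ therefore has

- at most $\ell$ values of $\alpha$;
- at most $\ell'$ difference sets;
- at most $s$ names;
- at most $s\cdot O(L\log^2L)$ members.

In particular, $|Y|=O(L^2\log^3L)$.

Suppose that $Y$ misses the block $b=(i,e)$. We construct an alternative $z$ in this block. Choose any $\alpha_z$ with sum $q_e$, and put

$$D_z=\{\alpha_y(v)-\alpha_z(v):\ y\in Y,\ v\in V(e)\cap V(e_y)\}.$$

There are 8 choices of $v$. Each occurs in $48\cdot7$ blocks, and each block contributes at most $\ell$ values. Hence $D_z\in\mathcal D$.

For each block $b'$, let $A_z(b')$ be the set of names used by $Y$ in $b'$. Let $B_z(b')$ be the union of the difference sets used by $Y$ in $b'$. Their sizes are at most $s$ and $d\ell'=u$, so they form a table.

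The sets $A_y(b)$, for $y\in Y$, together contain at most $s|Y|=O(L^2\log^4L)$ names. For large $k$ this is less than $K=L^3$. Choose a name $a_z$ outside all of them.

Now take $y\in Y$. If $b_y$ is senior to $b$, then $z$ satisfies (C1)–(C3) against $y$, so $z$ beats $y$. If $b_y$ is junior to $b$, then $y$ fails (C1) against $z$, so again $z$ beats $y$. Thus $z$ beats all of $Y$. Q.E.D.

**Proposition 3** If $k$ is large enough, the scheme of subsection 4.2.2 is revealing.

**Proof** Let $z$ be the top of an unbeaten chain $Y$ in $R_q$. Let $j\in\mathbb Z_7$ be the first component of its block, and put $I=\{j+1,j+2,j+4\}$.

*Step 1: what the top records.* By Lemma 4, we can choose $y_{i,e}\in Y$ in block $(i,e)$ for every $i\in I$ and $e\in E$. All these blocks are senior to that of $z$. Since $z$ beats $y_{i,e}$, (C2) gives $D_{y_{i,e}}\subseteq B_z(i,e)$.

For a variable $v$, let $B_v$ be the union of the sets $B_z(b)$ over the 336 blocks $b$ whose equation contains $v$. Then $B_v$ depends only on the type of $z$, and

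$$|B_v|\le336u,\qquad D_{y_{i,e}}\subseteq B_v\quad\text{whenever }v\in V(e).\tag{5}$$

*Step 2: seniority is overridden at every equation.* Define

$$(j+2)^-=j+1,\qquad(j+4)^-=j+2,\qquad(j+1)^-=j+4.$$

For $i\in I$, every block $(i^-,e')$ is junior to every block $(i,e)$.

Fix $e$. If $y_{i,e}$ beat $y_{i^-,e}$ for all three $i\in I$, then $Y$ would contain a cycle. Hence there is $i(e)\in I$ with

$$y_{i(e)^-,e}\succ y_{i(e),e}.\tag{6}$$

*Step 3: three reference values for each variable.* For $i\in I$ and $v\in V$, let $w_{i,v}$ be the top of the chain $\{y_{i^-,e}:v\in V(e)\}$. Put $\beta_i(v)=\alpha_{w_{i,v}}(v)$.

Let $v\in V(e)$, and write $w=w_{i(e),v}$ and $y=y_{i(e),e}$. The alternative $w$ equals or beats $y_{i(e)^-,e}$. By (6) and the transitivity of $Y$, it beats $y$. Its block is junior to that of $y$, so (C3) and (5) give

$$t_{e,v}:=\alpha_y(v)-\beta_{i(e)}(v)\in D_w\subseteq B_v.$$

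Summing over $v\in V(e)$, we obtain

$$q_e=\sum_{v\in V(e)}\big(\beta_{i(e)}(v)+t_{e,v}\big)\qquad\text{for all }e\in E.\tag{7}$$

*Step 4: counting.* Fix the type of $z$. In (7) there are $3^L$ choices of the indices $i(e)$, and $p^{3|V|}=p^{L/2}$ choices of the values $\beta_i(v)$. There are at most $(336u)^{8L}$ choices of the values $t_{e,v}$. By (4), at most $p^{3L/4}$ vectors $q$ are possible. Q.E.D.

### 4.3 Relations with hidden Banks winners

**Theorem 1** There is a constant $c>0$ such that the following hold for all sufficiently large $m$.

1. With $k=\lfloor c\log m\rfloor$, there is a relation $R$ on $m$ alternatives such that $|W\cap BA(R)|\le2^{-k}|W|$ for every $k$-closed set $W$.
2. With $k=\lfloor c\log m/(\log\log m)^2\rfloor$, there is a tournament on $m$ alternatives with the same property.

**Proof** Apply Proposition 1 to the schemes of Propositions 2 and 3. They require $2^{O(k)}$ and $2^{O(k\log^2k)}$ alternatives, respectively. For small enough $c$, both numbers are at most $m$. Q.E.D.

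## 5 Computation scenarios and size bounds

### 5.1 With a majority relation or a tournament as input

The connection between symmetric circuits and pebble games is known (Anderson and Dawar, 2017; Atserias et al., 2019; Dawar and Wilsenach, 2020). We include a proof of the form that we need.

**Lemma 5** Let $3\le r\le m/4$. On every relation, a symmetric circuit of size less than $\binom mr$ returns a $2r$-closed set.

**Proof** Call the gates feeding a gate its *children*. Working upward from the inputs, merge gates that have the same label and the same multiset of children. Each permutation of $X$ then has a unique extension, so the symmetric group acts on the gates. Say that $S\subseteq X$ *supports* a gate if every permutation fixing $S$ pointwise fixes that gate.

*Step 1: every gate has a support of size less than $r$.* This holds for inputs. Suppose that it holds for the children of $g$. The orbit of $g$ has size less than $\binom mr$. By Fact 1, there is $S$ with $|S|<r$ such that all even permutations of $X\setminus S$ fix $g$.

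Let $\tau$ be a transposition of $X\setminus S$. Let $g_1$ be a child of $g$, with a support $S_1$ of size less than $r$. Choose a transposition $\tau'$ outside $S\cup S_1$. Then $\tau'$ fixes $g_1$, and $\tau\tau'$ fixes $g$. So $\tau g_1$ is a child of $g$ with the same multiplicity as $g_1$.

Thus $g$ and $\tau g$ have the same label and the same children, and they coincide. Hence $S$ supports $g$.

*Step 2: matched gates have equal values.* Fix a relation and a $2r$-system $\mathcal I$. We show by induction that $g$ and $\pi g$ have the same value whenever $\pi|_S\in\mathcal I$ for some support $S$ of $g$ with $|S|<r$.

Such a support of an input $[x\succ y]$ contains $x$ and $y$, so the claim holds for inputs. For any other $g$, split its children into orbits under the permutations fixing $S$ pointwise. Multiplicities are constant on each orbit $O$. It suffices to show that $O$ and $\pi O$ contain equally many true gates.

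Take $g_1\in O$ with a support $S_1$ of size less than $r$, and list $S_1\setminus S$ as a tuple $\bar a$. We consider tuples of this length with distinct entries.

- For $\bar b$ outside $S$, put $g_1[\bar b]=\rho g_1$, where $\rho$ fixes $S$ pointwise and $\rho\bar a=\bar b$.
- For $\bar b'$ outside $\pi S$, put $g_1'[\bar b']=\rho'g_1$, where $\rho'$ agrees with $\pi$ on $S$ and $\rho'\bar a=\bar b'$.

These gates are well defined because $S_1$ supports $g_1$. The two lists run through $O$ and $\pi O$, with every gate appearing the same number of times.

Apply condition 2 of Definition 1 once for each entry. This gives a bijection $\bar b\mapsto\bar b'$ such that $\pi|_S$, extended by $\bar b\mapsto\bar b'$, belongs to $\mathcal I$. The permutation $\rho'\rho^{-1}$ sends $g_1[\bar b]$ to $g_1'[\bar b']$, and its restriction to the support $\rho S_1$ belongs to $\mathcal I$. By induction these two gates have equal values, which proves the claim.

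Finally, $\{x\}$ supports $o_x$. So $x\equiv_{2r}y$ implies that $o_x$ and $o_y$ have equal values. Q.E.D.

For the upper bound, let $SB(R)$, the **short-chain Banks set**, consist of the tops of unbeaten chains with at most $\log(m+1)$ members.

**Theorem 2**

1. Let $m$ be sufficiently large, and let $k$ and $R$ be as in either part of Theorem 1. On input $R$, every symmetric circuit of size less than $m^{k/5}$ returns a set $W$ with $|W\cap BA(R)|\le2^{-k}|W|$.
2. For every relation $R$, we have $\emptyset\ne SB(R)\subseteq BA(R)$. A symmetric circuit of size $m^{\log m+O(1)}$ computes $SB$.

Consequently, the least size of a symmetric circuit that returns a nonempty subset of the Banks set on all relations is $m^{\Theta(\log m)}$. If this is required only on tournaments, the size is still $m^{\Omega(\log m/(\log\log m)^2)}$.

**Proof** (1) Put $r=\lfloor k/2\rfloor$. For large $m$ we have $\binom mr\ge(m/r)^r\ge m^{k/5}$. By Lemma 5, $W$ is $k$-closed, so Theorem 1 applies.

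(2) We use the classical halving argument. In a nonempty set $A$, some member is beaten by at most $(|A|-1)/2$ members of $A$. Start with $A=X$, choose such a member, and replace $A$ by the members of $A$ that beat it. Each step at least halves $|A|+1$, so $A$ is empty after at most $\log(m+1)$ steps. The chosen alternatives form an unbeaten chain.

For each sequence of at most $\log(m+1)$ distinct alternatives, $O(m)$ gates test whether it is an unbeaten chain in that order. Let $o_x$ be the OR of these tests over the sequences with top $x$. This circuit is symmetric and has the stated size. Q.E.D.

### 5.2 For an SWF or an SCC

A rule may use more than the majority relation. When voters can be indifferent, the lower bounds survive.

**Theorem 3** Let $m$ be sufficiently large, let $n\ge m(m-1)$, and let $k$ and $R$ be as in either part of Theorem 1. There is a profile of $n$ weak orders, each with at most three indifference classes, whose majority relation is $R$. On this profile, every symmetric profile circuit of size less than $m^{k/5}$ returns a set $W$ with $|W\cap BA(R)|\le2^{-k}|W|$.

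**Proof** We adapt McGarvey (1953). Assign one voter to each ordered pair $(a,b)$ of distinct alternatives.

- If $a$ beats $b$, she ranks $a$ first and $b$ second, with all others tied last.
- If $b$ beats $a$, she reports the reverse of that ballot.
- If they tie, she is completely indifferent.

All remaining voters are completely indifferent. Voters $(a,b)$ and $(b,a)$ cancel on every pair other than $\{a,b\}$, and on that pair both agree with $R$. So the majority relation is $R$.

Each input bit of voter $(a,b)$ equals $[a\succ b]$, $[b\succ a]$ or 0, and this assignment commutes with renaming the alternatives. Substituting it into a symmetric profile circuit gives a symmetric circuit on $X$ of no greater size. Theorem 2(1) now applies. Q.E.D.

The matching upper bound is compatible with the axioms considered by Hou (2024). Define an SWF $F$ as follows. The members of $SB(M)$ are tied at the top. The other alternatives follow in order of Copeland score, with one point for a win and one half for a tie.

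**Theorem 4** The winners of $F$ belong to $BA(M)$. Moreover:

1. $F$ is anonymous, neutral, non-dictatorial and strongly Paretian.
2. $F$ is strongly Gehrlein-stable, so it satisfies the Condorcet winner, Condorcet loser and Smith set principles.
3. If $M$ is an ordering, $F$ returns $M$. Hence $F$ satisfies independence of irrelevant alternatives on the domain of such profiles.
4. A symmetric profile circuit of size $O(nm^2)+m^{\log m+O(1)}$ computes the winners and all pairwise comparisons of $F$.

**Proof** The first assertion follows from Theorem 2(2).

(1) Anonymity and neutrality are immediate, and anonymity excludes a dictator when $n\ge2$. Suppose that all voters weakly prefer $x$ to $y$ and some voter does so strictly. Then $x$ beats $y$, and against every other alternative its majority margin is at least that of $y$. So $x$ has the higher Copeland score. It also beats every chain with top $y$, so $y\notin SB(M)$. Hence $F$ ranks $x$ above $y$.

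(2) Let $A$ be dominating, with $x\in A$ and $y\notin A$. A chain with top $y$ avoids $A$ and is beaten by $x$, so $y\notin SB(M)$. The score of $x$ is at least $m-|A|$, and that of $y$ is at most $m-|A|-1$. Hence $F$ ranks $x$ above $y$.

(3) The top class of $M$ is dominating, so it contains $SB(M)$. Each of its members is a one-element unbeaten chain, so it equals $SB(M)$. Copeland scores reproduce the rest of the ordering.

(4) After negating the inputs, one threshold gate computes each majority comparison. Another computes each comparison of two Copeland scores. Combine these gates with the circuit of Theorem 2(2). Q.E.D.

**Example 2** In Example 5 of Hou (2024), $a$ beats $b$ and $c$; $b$ beats $c$ and $d$; $c$ beats $d$; and $d$ beats $a$. The chains $a\succ b$, $b\succ d$ and $d\succ a$ are unbeaten, while $b$ beats every chain with top $c$. Thus $F$ gives $a\sim b\sim d\succ c$.

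### 5.3 Under dichotomous or linear preferences

The ballots in Theorem 3 have three classes and contain indifferences. Both features are needed.

**Proposition 4** A symmetric profile circuit of size $O(nm^3)$ returns a nonempty subset of $BA(M)$ on each of the following domains:

1. profiles in which every ballot has at most two indifference classes;
2. profiles in which at least one ballot is a linear order.

**Proof** (1) Here $M$ is an ordering (Inada, 1964). Return the alternatives that nobody beats.

(2) We run the agenda procedure of Shepsle and Weingast (1984) along a voter's ballot. The use of a ballot to break symmetry is as in Zavist and Tideman (1989).

For each voter $v$ with a linear ballot, scan the alternatives from her worst to her best. Accept an alternative if it beats all those accepted before it. The accepted alternatives form an unbeaten chain. Return the tops of these chains.

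To compute this symmetrically, start with all $g^0_{v,x}$ true and put

$$g^{t+1}_{v,x}=\bigwedge_{y\ne x}\big(\neg g^t_{v,y}\ \vee\ \neg[x\succ_vy]\ \vee\ [x\succ_My]\big).$$

For a linear ballot, the value at its $t$-th worst alternative is correct from round $t$ onward. So $m$ rounds suffice, with $O(nm^3)$ gates in all. Recognizing linear ballots and finding the tops takes $O(nm^2)$ further gates. Q.E.D.

## 6 Comparisons and relationships to existing methods

### 6.1 The DSR-scoring method and other tractable rules

Whether Hou's partition exists for an alternative $z$ is a Boolean condition that quantifies over at most two further alternatives. Twice the DSR-score of $x$ is then a count of true wires from gates indexed by triples $(x,z,y)$. One threshold gate compares two scores. The DSR-scoring method therefore has symmetric circuits of size $O(m^3)$. The Copeland set, the uncovered set and the top cycle have polynomial-size symmetric circuits directly from their definitions.

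More generally, every rule definable in fixed-point logic with counting has such circuits (Anderson and Dawar, 2017), and linear programming is definable in that logic (Anderson et al., 2015). This covers the bipartisan set. It also covers the minimal covering set, through the algorithm of Brandt and Fischer (2008).

By Theorem 2, **one sequence of tournaments defeats all these rules**: for each rule, the proportion of Banks winners in its choice set tends to zero. The same holds for any refinement of them computed by polynomial-size symmetric circuits.

### 6.2 The Banks rule and the tournament equilibrium set

Woeginger's theorem concerns one designated alternative, and other Banks winners of the same tournament may be obvious. Grohe and Neuen (2024) give non-isomorphic tournaments that pebble games cannot distinguish, but a choice rule need not distinguish them. Theorem 1 differs from both in that it hides all Banks winners at once.

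The tournament equilibrium set is contained in the Banks set (Schwartz, 1990). Our tournament lower bound therefore applies to every rule that chooses from it. Dickey and Terzoglou (2026) show that its membership problem is PSPACE-complete.

## 7 Conclusion

We studied the cost of choosing Banks winners by a computation that treats the alternatives symmetrically. The findings are as follows.

1. With ties allowed and strict Banks chains, the least size of a symmetric circuit for this task is $m^{\Theta(\log m)}$.
2. On tournaments, the least size lies between $m^{\Omega(\log m/(\log\log m)^2)}$ and $m^{O(\log m)}$. Within polynomial symmetric size, the uncovered set in Hou's guarantee cannot be replaced by the Banks set.
3. The lower bounds hold for symmetric profile circuits with at least $m(m-1)$ voters and three-class ballots. Polynomial size suffices if all ballots are dichotomous or one ballot is linear.
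4. The quasi-polynomial upper bound is compatible with Hou's Condorcet, Pareto, stability and symmetry properties.

Two questions remain. The first is whether the factor $(\log\log m)^2$ can be removed for tournaments. The second concerns algorithms whose output is neutral although their intermediate steps are not symmetric, which our lower bounds do not cover.

If $\mathrm P=\mathrm{NP}$, such an algorithm can choose Banks winners in polynomial time: it returns the greedy outcomes over all labelings that give the lexicographically least majority matrix. An unrestricted lower bound would therefore imply $\mathrm P\ne\mathrm{NP}$. Whether a neutral polynomial-time choice from the Banks set exists is left open.
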